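\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\Span}[1]{\mathrm{span}\{#1\}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{On the Triangular Form of Analytic Flat Two-Input Systems whose Singularities Do Not Involve Input Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider real-analytic control systems with $n$ states and two inputs, and flat outputs which may depend on any finite number of input derivatives. We call a flat output uniform on an open set of states and inputs if it is regular there for all values of the input derivatives. We show that a system with a uniform flat output is static feedback equivalent to a triangular form around every point of an open and dense subset. Conversely, this form always has a uniform flat output. In particular, around these points the system is $x$-flat and linearizable by at most $n-2$ prolongations of one suitably chosen input, whatever the order of the given flat output. More generally, if the singularities involve only $\ell$ input derivatives, then there is a local flat output which involves only $\ell-1$. An example shows that with three inputs, uniformity no longer implies $x$-flatness.
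\end{abstract}

\end{frontmatter}

\section{Introduction}

A control system
\begin{align}\label{eq:sys}
\dot x=f(x,u)
\end{align}
with $n$ states and $m$ inputs is flat in the sense of \cite{FLMR95,FLMR99} if its trajectories are locally in one-to-one correspondence with those of $m$ free functions $y=\varphi(x,u,u_1,\ldots,u_q)$, from whose time derivatives $x$ and $u$ can be recovered. Here $u_\alpha$ is the $\alpha$-th time derivative of $u$. One speaks of $x$-flatness or $(x,u)$-flatness if the flat output $y$ can be chosen as a function of $x$ or of $(x,u)$.

There are two basic difficulties with this notion. The order $q$ is not known in advance, and flat outputs have singularities, at which the control laws derived from them break down. The subject of this paper is a link between these two difficulties for systems with two inputs.

The usual flat output of a kinematic car is singular where the velocity vanishes. This is a condition on $(x,u)$, and every smooth trajectory which avoids it can be used, however fast the inputs vary. Accordingly, we call a flat output \emph{uniform} on an open set of states and inputs if it is regular there for all values of $u_1,u_2,\ldots$ Our main result, Theorem \ref{thm:main}, determines the analytic two-input systems which have a uniform flat output, of any order. Around generic points, they are exactly the systems which are static feedback equivalent to
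\begin{align}\label{eq:tri}
\begin{aligned}
\dot z^j&=z^{j+1}, && 1\le j<k,\\
\dot z^k&=v^1,\\
\dot z^j&=g^j(z^1,\ldots,z^{j+1},v^1), && k<j<n,\\
\dot z^n&=v^2,
\end{aligned}
\end{align}
with $1\le k<n$ and $\partial_{z^{j+1}}g^j\neq0$. The pair $(z^1,z^{k+1})$ is an $x$-flat output of \eqref{eq:tri}. So if such a system is flat but nowhere $x$-flat, then no analytic flat output is free of restrictions on the input derivatives.

Our point of departure is \cite{GKS19}. There, every $(x,u)$-flat two-input system is shown to be linearizable by prolongations of one suitably chosen input, and a static tracking law is derived from this. The assumption on the order is a true restriction, as a flat system need not be $(x,u)$-flat, see \cite{GKS22}. We replace it by an assumption on the singularities and obtain a stronger conclusion. Further results on linearization by prolongations are given in \cite{NRL25} and \cite{HGS26}.

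The form \eqref{eq:tri} itself is not new. With $g^j$ affine in $v^1$, it is the triangular form of \cite{GKS24}. That paper shows that a given $x$-flat output of a control-affine system leads to this form if and only if certain codistributions are integrable, see also \cite{KSS15}. By \cite{HGS25}, every $x$-flat two-input system takes this form after sufficiently many prolongations of both inputs. These results start from a flat output without input derivatives, and they either assume the integrability or enlarge the system. In our result, both the $x$-flat output and the integrability are conclusions.

Singularities of flat outputs are studied for chained and triangular systems in \cite{LR12} and \cite{LNR14}, and from a general point of view in \cite{KLO18}. Theorem \ref{thm:main} is a counterpart for flatness of the theorems of \cite{GB81} and \cite{GK94}, according to which observability for all inputs forces a triangular structure.

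The proof lowers the order of a flat output step by step. It uses the codistributions and the rank-one argument of \cite{GKS19}, extended to arbitrary orders. Such a reduction can get stuck, compare the birational result of \cite{Oll99}. When it does, we find a family of straight lines, which is the geometry behind the ruled manifold criterion of \cite{Slu93} and \cite{Rou94}. The envelope of these lines defines a family of trajectories, and the main work is to show that the \emph{original} flat output is singular along them.

Section \ref{se:not} fixes the notation and Section \ref{se:pre} introduces the codistributions. The main results are in Section \ref{se:main}, and Section \ref{se:app} discusses tracking control. The appendices contain examples and the proof of one lemma.

\section{Notation}\label{se:not}

From now on $m=2$, and $f$ is real-analytic with $\mathrm{rank}(\partial_uf)=2$ on a connected open set $\mathcal O\subset\R^n\times\R^2$. We work on $\mathcal M=\mathcal O\times\R^\infty$, with the coordinates $(x,u,u_1,u_2,\ldots)$ and the product topology. Every function depends on finitely many coordinates. The time derivative is
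\begin{align*}
D=f^i(x,u)\partial_{x^i}+\sum_{\alpha\ge0}u^j_{\alpha+1}\partial_{u^j_\alpha},
\end{align*}
with summation over $i$ and $j$. It acts on 1-forms as a Lie derivative. We write $h_\alpha=D^\alpha h$ and $h_{[\alpha]}=(h,h_1,\ldots,h_\alpha)$, where the latter is empty for $\alpha<0$.

A meromorphic function on a connected open set is a quotient of analytic functions. Unless we refer to points, spans, ranks and linear independence are understood over the field of meromorphic functions. Dimensions, inclusions and the integrability of finite-dimensional codistributions are expressed by the identical vanishing of meromorphic functions. Hence they are the same on a connected open set and on any nonempty connected open subset of it. We use this fact throughout.

An analytic pair $y=(y^1,y^2)$ is a \emph{flat output at} $p\in\mathcal M$ if, on some neighborhood of $p$, the differentials $\D y^j_\alpha$, $\alpha\geq 0$, are linearly independent at every point, and $x$ and $u$ are analytic functions of finitely many $y^j_\alpha$. Every analytic function is then, near $p$, an analytic function of finitely many $y^j_\alpha$.

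An analytic pair is a \emph{uniform flat output on} an open set $\mathcal O'\subset\mathcal O$ if it is a flat output at every point of $\mathcal O'\times\R^\infty$. No global injectivity is required. A \emph{meromorphic flat output} is a pair of meromorphic functions on $\mathcal M$ which is a flat output at the points of a dense set. At all other points it is called \emph{singular}.

An \emph{elementary transformation} is an exchange of $y^1$ and $y^2$, or an analytic substitution
\begin{align*}
(y^1,y^2)\mapsto\big(y^1,G(y^1_{[a]},y^2)\big),\qquad\partial_{y^2}G\neq0 .
\end{align*}
It maps flat outputs at $p$ to flat outputs at $p$. The substitutions $G=y^2+y^1_a$ show that uniform flat outputs can have arbitrarily high order.

\section{Preliminaries}\label{se:pre}

We fix a meromorphic flat output $\varphi$. The differentials $\D\varphi^j_\alpha$ are then a basis of the space of meromorphic 1-forms. Let
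\begin{align*}
E_l&=\Span{\D x,\D u_{[l]}}, && l\ge-1,\\
E_l&=\{\omega\in E_{l+1}: D\omega\in E_{l+1}\}, && l<-1 .
\end{align*}
The members with a negative index are the codistributions of \cite{AMP95}. For every 1-form $\omega$ and every $l\in\mathbb Z$,
\begin{align}\label{eq:shift}
\omega\in E_l\iff D\omega\in E_{l+1}.
\end{align}
For $l\ge-1$ this is seen from the highest $\D u_\alpha$ in $\omega$, and for $l<-1$ it follows by downward induction. Note that a family of codistributions with the property \eqref{eq:shift} is determined by its members with large $l$.

The differentials of the derivatives of $\varphi^j$ cannot all lie in $E_{-1}$. So there is a smallest integer $\sigma_j$ with $\D\varphi^j\in E_{\sigma_j}$. We define
\begin{align*}
P_l&=\Span{\D\varphi^j_\alpha:\alpha+\sigma_j\le l}\subset E_l,\\
B^i_l&=P_{l+i}\cap E_l,\qquad i\ge0,\ l\in\mathbb Z,
\end{align*}
and we write $B^i$ for the family $(B^i_l)_{l\in\mathbb Z}$. Thus $B^0=P$. For an $(x,u)$-flat output, $B^0_0\subset B^1_0\subset\ldots$ is the sequence used in \cite{GKS19}.

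\begin{lem}\label{lem:basic}
Every family $B^i$ has the property \eqref{eq:shift}, and
\begin{align}\label{eq:rec}
P_l\subset B^i_l\subset E_l,\qquad B^{i+1}_l=B^i_{l+1}\cap E_l .
\end{align}
There is a smallest $d$ with $B^d=E$. For every $i$ there is a smallest $e_i\ge0$ with $\dim B^i_{e_i}-\dim B^i_{e_i-1}=2$.
\end{lem}

\begin{pf}
Writing $\omega$ in the basis $\D\varphi^j_\alpha$ and looking at the terms with the largest $\alpha+\sigma_j$ shows that $P$ has the property \eqref{eq:shift}. Hence $B^i$ has it too. The relations \eqref{eq:rec} follow from the definition.

For large $i$ we have $\D x\in P_{i-1}$ and $\D u\in P_i$. Then $B^i_l=E_l$ for $l\ge-1$, and therefore for all $l$.

Finally, $D$ induces injective linear maps $B^i_l/B^i_{l-1}\to B^i_{l+1}/B^i_l$. So the increments of $\dim B^i_l$ do not decrease with $l$. By the inclusions in \eqref{eq:rec}, they are eventually equal to two.\hfill$\square$
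\end{pf}

A \emph{frame for $B^i$ at $p$} consists of a possibly empty tuple $w$ and two functions $X,Y$, all analytic near $p$, with the following two properties. First, the differentials $\D w$, $\D X_\alpha$, $\D Y_\alpha$, $\alpha\ge0$, are linearly independent at every point near $p$. Second, with $e=e_i$,
\begin{align}\label{eq:frame}
B^i_{e+\alpha-1}=\Span{\D w,\D X_{[\alpha-1]},\D Y_{[\alpha-1]}},\quad\alpha\ge0 .
\end{align}
By \eqref{eq:rec}, the functions of a frame depend only on $(x,u_{[e]})$. Since $DB^i_{e-1}\subset B^i_e$, the derivative $Dw$ is an analytic function of $(w,X,Y)$ near $p$. A frame at $p$ is also a frame at all nearby points.

\begin{lem}\label{lem:rank}
Let $(w,X,Y)$ be a frame for $B^i$ and let $e=e_i$. The matrix $\partial_{u_e}(X,Y)$ is nonzero, and for $i<d$ it has rank one. For $i<d$ and $\alpha\ge0$, the following holds.
\begin{enumerate}
\item[(a)] If $\partial_{u_e}X\equiv0$, then $B^{i+1}_{e+\alpha-1}=B^i_{e+\alpha-1}+\Span{\D X_\alpha}$. This codistribution is integrable.
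\item[(b)] Otherwise $\partial_{u_e}Y=\rho\,\partial_{u_e}X$ with a meromorphic function $\rho(x,u_{[e]})$, and
\begin{align}\label{eq:next}
B^{i+1}_{e+\alpha-1}=B^i_{e+\alpha-1}+\Span{\D Y_\alpha-\rho\,\D X_\alpha}.
\end{align}
This codistribution is integrable if and only if $\D\rho\in B^i_{e+\alpha}$.
\end{enumerate}
\end{lem}

\begin{pf}
By \eqref{eq:rec}, $B^{i+1}_{e+\alpha-1}$ consists of the forms in $B^i_{e+\alpha}$ without a term in $\D u_{e+\alpha}$. Among the basis forms, only $\D X_\alpha$ and $\D Y_\alpha$ can have such terms, and their coefficients form the matrix $\partial_{u_e}(X,Y)$ for every $\alpha$. This matrix is nonzero, because $P_l\not\subset E_{l-1}$ for large $l$.

If its rank is two, then $B^{i+1}_l=B^i_l$ for large $l$, hence for all $l$. By \eqref{eq:rec} the sequence of families is then stationary from $i$ on, so $i\ge d$. If the rank is one, we obtain the formulas in (a) and (b).

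The exterior derivative of the last form in \eqref{eq:next} is $-\D\rho\wedge\D X_\alpha$. The Frobenius condition therefore states that $\D\rho$ lies in $B^{i+1}_{e+\alpha-1}+\Span{\D X_\alpha}=B^i_{e+\alpha}$.\hfill$\square$
\end{pf}

\section{Main results}\label{se:main}

The aim of this section is the following theorem.

\begin{thm}\label{thm:main}
Let \eqref{eq:sys} be an analytic two-input system with $\mathrm{rank}(\partial_uf)=2$.
\begin{enumerate}
\item[(a)] Suppose that it has an analytic uniform flat output on $\mathcal O$, of any order. Then it is static feedback equivalent to a system \eqref{eq:tri} around every point of an open and dense subset of $\mathcal O$.
\item[(b)] If it is analytically static feedback equivalent to \eqref{eq:tri} on an open set $\mathcal O'$, then $(z^1,z^{k+1})$ is a uniform flat output on $\mathcal O'$.
\end{enumerate}
\end{thm}

We call a meromorphic flat output \emph{reducible} if the finitely many codistributions
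\begin{align}\label{eq:cond}
B^{i+1}_{e_i-1},\qquad i=0,\ldots,d-1,
\end{align}
are integrable. This can be checked by differentiation and linear algebra. We first show that a reducible flat output leads to \eqref{eq:tri}. Then we show that every other one is singular along a whole family of trajectories.

\subsection{Reduction to the triangular form}

We use frames of two special types. Suppose that a flat output $y$ at $p$ and integers $s_1\le s_2$ satisfy
\begin{align}\label{eq:rep}
B^i_l=\Span{\D y^j_\alpha:\alpha+s_j\le l}\quad\text{for all }l .
\end{align}
Both sides have the property \eqref{eq:shift}, so it suffices to check this for large $l$. If $s_2\ge0$, then $e_i=s_2$, and
\begin{align*}
(w,X,Y)=(y^1_{[a-1]},y^1_a,y^2),\qquad a=s_2-s_1,
\end{align*}
is a frame. We say that it is of \emph{type I}.

A frame is of \emph{type II} if $e_i=0$ and
\begin{align*}
w=(z^1,\ldots,z^r),\quad X=Dz^k,\quad Y=Dz^r,\quad\partial_uX\not\equiv0,
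\end{align*}
where $1\le k<r$ and the first $r-1$ equations of \eqref{eq:tri} hold with $v^1=X$. The $z^j$ are functions of $x$, because $B^i_{-1}\subset\Span{\D x}$.

If \eqref{eq:rep} holds with $s_2<0$, then $y$ gives a frame of type II. Indeed, take $w=(y^1_{[-s_1-1]},y^2_{[-s_2-1]})$, $X=y^1_{-s_1}$ and $Y=y^2_{-s_2}$. By Lemma \ref{lem:rank}, we achieve $\partial_uX\not\equiv0$ by exchanging the components of $y$ if necessary. In particular, $B^0$ has a frame of type I or II at every point at which $\varphi$ is a flat output.

\begin{lem}\label{lem:step}
Let $i<d$, let $B^{i+1}_{e_i-1}$ be integrable, and let $B^i$ have a frame of type I or II at $p$. In case (b) of Lemma \ref{lem:rank}, assume that $\rho$ is analytic at $p$. Then $B^{i+1}$ has a frame of type I or II at $p$.
\end{lem}

\begin{pf}
Write $e=e_i$. In case (a) of Lemma \ref{lem:rank} the frame is of type I, and \eqref{eq:rep} holds for $B^{i+1}$ with the same $y$ and the integers $(s_1-1,s_2)$.

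In case (b) we have $\D\rho\in B^i_e$, so $\rho$ is an analytic function of $(w,X,Y)$. Choose a first integral $G(w,X,Y)$ of the vector field $\partial_X+\rho\,\partial_Y$ with $\partial_YG\neq0$. The derivative $G_\alpha$ is a function of $(w,X_{[\alpha]},Y_{[\alpha]})$ with $\partial_{Y_\alpha}G_\alpha=\partial_YG$. Hence $\D w$, $\D X_\alpha$, $\D G_\alpha$ are linearly independent at every point near $p$. Moreover,
\begin{align*}
\D G=\partial_wG\,\D w+\partial_YG\,(\D Y-\rho\,\D X)\in B^{i+1}_{e-1}.
\end{align*}
Applying $D$ and comparing dimensions with \eqref{eq:next}, we obtain
\begin{align*}
B^{i+1}_{e+\alpha-1}=\Span{\D w,\D X_{[\alpha-1]},\D G_{[\alpha]}},\quad\alpha\ge0 .
\end{align*}
For a frame of type I, this means that \eqref{eq:rep} holds for $B^{i+1}$ with the flat output $(y^1,G)$ and the integers $(s_1,s_2-1)$, up to an exchange of the components.

For a frame of type II, it means that $e_{i+1}=0$ and that $((w,G),X,DG)$ is a frame for $B^{i+1}$. Put $z^{r+1}=G$. Solving for $Y$ gives $Dz^r=g^r(z^1,\ldots,z^{r+1},X)$ with $\partial_{z^{r+1}}g^r\neq0$. So the new frame is again of type II.\hfill$\square$
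\end{pf}

\begin{thm}\label{thm:red}
Let $\varphi$ be a reducible meromorphic flat output. Near every point of an open and dense subset of $\mathcal M$, there is a static feedback transformation to a system \eqref{eq:tri} such that $(z^1,z^{k+1})$ results from $\varphi$ by finitely many elementary transformations.
\end{thm}

\begin{pf}
Start at a point at which $\varphi$ is a flat output and apply Lemma \ref{lem:step} $d$ times. Before each step, an arbitrarily small displacement of the point makes $\rho$ analytic. We arrive at a frame for $B^d=E$.

Because of $\mathrm{rank}(\partial_uf)=2$, we have $\dim E_{-1}-\dim E_{-2}=2$. This excludes \eqref{eq:rep} with $s_2\ge0$, so the frame is of type II. By \eqref{eq:frame}, $z=w$ is a state transformation and $v=(X,Y)$ is an invertible static feedback. They yield \eqref{eq:tri}.

The steps from frames of type I change the flat output by elementary transformations. The steps from frames of type II do not change $(z^1,z^{k+1})$.\hfill$\square$
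\end{pf}

\subsection{Trajectories along which the flat output is singular}\label{se:sing}

Now assume that $\varphi$ is not reducible. Let $i$ be the first index for which \eqref{eq:cond} is not integrable, and let $e=e_i$. As in the preceding proof, $B^i$ has frames at a dense set of points. Fix such a frame $(w,X,Y)$. We are in case (b) of Lemma \ref{lem:rank}, with $\D\rho\notin B^i_e$.

Let $N>e$ be the smallest integer with $\D\rho\in B^i_N$. It exists by \eqref{eq:rec}, and by Lemma \ref{lem:rank} it does not depend on the frame. Note that $N\ge1$. We put $\nu=N-e$ and
\begin{align*}
\xi=(x,u_{[N-1]}),\qquad\zeta=(w,X_{[\nu-1]},Y_{[\nu-1]}).
\end{align*}
The functions $X_\nu$ and $Y_\nu$ are affine in $u_N$, whereas $\zeta$, $\rho$ and $Y_\nu-\rho X_\nu$ depend on $\xi$ only. The differentials of the latter three lie in $B^i_N\cap E_{N-1}=B^{i+1}_{N-1}$. By \eqref{eq:next} and the minimality of $N$, the forms $\D\zeta,\D\rho$ are a basis of this codistribution.

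Hence, around a generic value of $\xi$ in the domain of the frame, there is a small connected neighborhood $\mathcal V$ with the following properties. The function $\rho$ is analytic on $\mathcal V$, the forms $\D\zeta,\D\rho$ are independent at every point, one component of $\partial_{u_e}X$ has no zeros, and
\begin{align}\label{eq:lines}
Y_\nu=\rho X_\nu+S(\zeta,\rho)
\end{align}
with an analytic function $S$. The functions of the frame depend only on $\xi$, so they are defined on the whole cylinder $\mathcal C=\mathcal V\times\R^\infty$. The identities \eqref{eq:frame} and \eqref{eq:lines} hold on $\mathcal C$, and $D\zeta$ is a function of $(\zeta,X_\nu,Y_\nu)$ there.

For fixed $\zeta$, equation \eqref{eq:lines} describes a family of lines in the $(X_\nu,Y_\nu)$-plane, parameterized by their slope $\rho$. Its envelope, which may be a single point, is given by the vanishing of
\begin{align}\label{eq:lambda}
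\lambda=X_\nu+\partial_\rho S(\zeta,\rho).
\end{align}
The exterior derivative of \eqref{eq:lines} reads
\begin{align}\label{eq:env}
\D Y_\nu-\rho\,\D X_\nu-\partial_\zeta S\,\D\zeta=\lambda\,\D\rho .
\end{align}
For a suitable component $\tilde u$ of $u_N$, the pair $(\lambda,\tilde u)$ is an invertible affine function of $u_N$ for every $\xi\in\mathcal V$. Since $N\ge1$, the dynamics on $\mathcal C$ are control-affine,
\begin{align}\label{eq:aff}
\dot\xi=f_0(\xi)+f_1(\xi)\lambda+f_2(\xi)\tilde u .
\end{align}
Let
\begin{align*}
\Gamma=\{\lambda=\lambda_1=\lambda_2=\ldots=0\}\subset\mathcal C .
\end{align*}
This set has the coordinates $(\xi,\tilde u,\tilde u_1,\ldots)$, and $D$ is tangent to it. It represents the trajectories of \eqref{eq:aff} with $\lambda\equiv0$. They have an arbitrary initial value in $\mathcal V$ and a free input $\tilde u$.

\begin{lem}\label{lem:noframe}
The family $B^i$ has no frame at any point of $\Gamma$.
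\end{lem}

\begin{pf}
Suppose that $(w',X',Y')$ is a frame at $p\in\Gamma$, and form $\zeta'$ from it in the same way as $\zeta$. Both $\D\zeta'$ and $\D\zeta$ are bases of $B^i_{N-1}$, and the forms $\D\zeta$ are independent at $p$. So the forms $\D\zeta'$ are combinations of the $\D\zeta$ with coefficients which are analytic at $p$.

Applying $D$ shows that, at $p$, the independent covectors $\D\zeta',\D X'_\nu,\D Y'_\nu$ lie in the span of the equally many covectors $\D\zeta,\D X_\nu,\D Y_\nu$. But the latter are dependent by \eqref{eq:env}.\hfill$\square$
\end{pf}

This lemma alone says nothing about $\varphi$. The slopes in the earlier reduction steps are only meromorphic, and the degeneracy on $\Gamma$ could have been created by their poles. The next lemma excludes this. Its proof is given in Appendix \ref{app:b}.

\begin{lem}\label{lem:key}
Let $y$ be any flat output at a point $p\in\Gamma$, and let $a\ge0$. Then the restrictions of $y^1_{[a]}$ and $y^2$ to $\Gamma$ have linearly independent differentials at generic points of $\Gamma$ near $p$.
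\end{lem}

\begin{thm}\label{thm:sing}
A meromorphic flat output which is not reducible is singular at every point of each set $\Gamma$ constructed above. In particular, for every $(x,u)$ in an open and dense subset of $\mathcal O$, there are values of the input derivatives for which it is singular.
\end{thm}

\begin{pf}
Suppose that $\varphi$ is a flat output at some point of $\Gamma$. We show by induction that each of $B^0,\ldots,B^i$ has a frame of type I or II at some point of $\Gamma$. This contradicts Lemma \ref{lem:noframe}.

The claim holds for $B^0$. Let $j<i$, and let $B^j$ have such a frame at $p\in\Gamma$. By the choice of $i$, the codistribution $B^{j+1}_{e_j-1}$ is integrable. In view of Lemma \ref{lem:step}, we only have to show that in case (b) the slope $\rho'$ of this frame is analytic at points of $\Gamma$ arbitrarily close to $p$.

For a frame of type II, $\rho'$ is a meromorphic function of $(x,u)$. Since $N\ge1$, these variables are among the coordinates of $\Gamma$, and the assertion follows.

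For a frame of type I with the flat output $y$, write $\rho'$ as a quotient of two analytic functions of finitely many derivatives of $y$, defined on a product of intervals. By Lemma \ref{lem:rank}, the quotient depends only on $(y^1_{[a]},y^2)$. Fix the other variables at values for which the denominator does not vanish identically. This gives
\begin{align*}
\rho'=h^1(y^1_{[a]},y^2)/h^2(y^1_{[a]},y^2)
\end{align*}
near $p$, with analytic functions $h^1$ and $h^2\not\equiv0$. By Lemma \ref{lem:key}, the image of any neighborhood of $p$ in $\Gamma$ under $(y^1_{[a]},y^2)$ contains an open set. So the denominator does not vanish identically on that neighborhood, which completes the induction.

The last statement follows because the sets $\mathcal V$ cover a dense set of values of $\xi$.\hfill$\square$
\end{pf}

\subsection{Uniform flat outputs}

We can now prove Theorem \ref{thm:main}.

\begin{pf}
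A uniform flat output on $\mathcal O$ has no singular point in $\mathcal M$. By Theorem \ref{thm:sing} it is reducible, and Theorem \ref{thm:red} gives (a).

For (b), let $y=(z^1,z^{k+1})$. The derivatives of $y^1$ are the coordinates $z^1,\ldots,z^k,v^1,v^1_1,\ldots$ For $\beta<n-k$, induction shows that $y^2_\beta$ is a function of $z^1,\ldots,z^{k+1+\beta}$ and $v^1_{[\beta-1]}$ with
\begin{align*}
\partial_{z^{k+1+\beta}}\,y^2_\beta=\prod_{j=k+1}^{k+\beta}\partial_{z^{j+1}}g^j .
\end{align*}
One more differentiation gives
\begin{align}\label{eq:top}
y^2_{n-k}=\Pi(z,v^1)\,v^2+\psi(z,v^1_{[n-k-1]})
\end{align}
with $\Pi=\prod_{j=k+1}^{n-1}\partial_{z^{j+1}}g^j$. For every $\alpha\ge0$, the map
\begin{align*}
(z,v^1_{[n-k-1+\alpha]},v^2_{[\alpha]})\mapsto(y^1_{[n-1+\alpha]},y^2_{[n-k+\alpha]})
\end{align*}
therefore has a triangular Jacobian matrix, up to the ordering of the variables. Its diagonal entries are nonzero and depend only on $(z,v^1)$. So it is a local diffeomorphism for all values of the input derivatives.\hfill$\square$
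\end{pf}

For $\alpha=0$, the last map shows that $y$ is a linearizing output of the system obtained from \eqref{eq:tri} by $n-k-1$ prolongations of $v^1$. This gives the following counterpart of the prolongation theorem of \cite{GKS19}, with no assumption on the order.

\begin{cor}\label{cor:x}
Let an analytic two-input system have a uniform flat output on $\mathcal O$. Around every point of an open and dense subset of $\mathcal O$, it is $x$-flat, and it becomes static feedback linearizable after at most $n-2$ prolongations of one suitably chosen input.
\end{cor}

Singularities which involve a limited number of input derivatives can be treated in the same way.

\begin{cor}\label{cor:order}
For an analytic two-input system and $\ell\ge0$, the following are equivalent.
\begin{enumerate}
\item[(i)] For some nonempty open set $\mathcal W$ of values of $(x,u_{[\ell]})$, there is an analytic pair which is a flat output at every point of $\mathcal W\times\R^\infty$.
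\item[(ii)] The system obtained by $\ell$ prolongations of both inputs is, around some point, static feedback equivalent to a system of the form \eqref{eq:tri}.
\end{enumerate}
If they hold, the system has a local flat output which depends only on $(x,u_{[\ell-1]})$.
\end{cor}

\begin{pf}
The prolonged system has the state $(x,u_{[\ell-1]})$, the input $u_\ell$, and the same flat outputs as \eqref{eq:sys}. Apply Theorem \ref{thm:main} to it, on a connected component of $\mathcal W$.\hfill$\square$
\end{pf}

\begin{rem}
In \cite{HGS25}, the number of prolongations of both inputs needed to reach the triangular form is bounded from above for $x$-flat systems. For the form \eqref{eq:tri}, Corollary \ref{cor:order} identifies the least such number. It is the least number of input derivatives on which the singularities of a flat output have to depend.
\end{rem}

\begin{rem}
Appendix \ref{app:a} shows that the restriction to an open and dense subset in Theorem \ref{thm:main} is necessary, and that the $x$-flatness in Corollary \ref{cor:x} fails for three inputs.
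\end{rem}

\section{Application}\label{se:app}

Suppose that some uniform flat output is known, possibly of high order. Theorem \ref{thm:red} converts it locally into the flat output $y=(z^1,z^{k+1})$ of a system \eqref{eq:tri}. Each step requires at most a first integral of one planar vector field with parameters. To this $y$ we apply the tracking design of \cite{GKS19}, which builds on the quasi-static feedback of \cite{DR98}.

For a reference trajectory $y^{\mathrm{ref}}$ and real coefficients $c^{j,\beta}$, put
\begin{align}\label{eq:v1}
v^1=y^{1,\mathrm{ref}}_k-\sum_{\beta=0}^{k-1}c^{1,\beta}\big(z^{\beta+1}-y^{1,\mathrm{ref}}_\beta\big).
\end{align}
In the closed loop, each derivative $v^1_\alpha$ is then a linear function of $z^1,\ldots,z^k$ and $y^{1,\mathrm{ref}}_{[k+\alpha]}$. We insert these functions into the expressions for $y^2_\beta$ and $\psi$ from the proof of Theorem \ref{thm:main}, and set
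\begin{align}\label{eq:v2}
v^2=\frac1\Pi\Big(y^{2,\mathrm{ref}}_{n-k}-\psi-\sum_{\beta=0}^{n-k-1}c^{2,\beta}\big(y^2_\beta-y^{2,\mathrm{ref}}_\beta\big)\Big).
\end{align}
By \eqref{eq:top}, the two tracking errors satisfy decoupled linear equations of the orders $k$ and $n-k$, with the coefficients $c^{j,\beta}$.

The functions $y^2_\beta$ and $\psi$ are polynomial in $v^1_1,v^1_2,\ldots$, and the denominator $\Pi$ does not contain these variables. So the static law \eqref{eq:v1}, \eqref{eq:v2} is polynomial in all reference derivatives which do not occur in \eqref{eq:v1}. It is valid as long as $(z,v)$ stays in the domain of the triangular form, and the higher derivatives of the reference cannot cause any further singularity.

In the other direction, suppose that the system is nowhere equivalent to \eqref{eq:tri}. By Theorems \ref{thm:red} and \ref{thm:sing}, every meromorphic flat output is then singular along trajectories through generic points $(x,u)$. Restricting the states and inputs to a smaller open set does not remove these trajectories, and neither does passing to a flat output of higher order. A design based on such a flat output has to restrict the input derivatives as well.

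\section{Conclusion}

Around generic points, an analytic two-input system has a flat output which is regular for all input derivatives if and only if it is static feedback equivalent to the triangular form \eqref{eq:tri}. A local search for such flat outputs may therefore be confined to functions of the state. We have not given a test for the form \eqref{eq:tri} when no flat output is known. Analyticity is used to carry the codistributions from a generic point to the set $\Gamma$, and we do not know whether Theorem \ref{thm:main}(a) holds for smooth flat outputs.

\appendix

\section{Examples}\label{app:a}

In Examples 1 and 3 we use a simple observation. Let $n=m+1$ and $\mathrm{rank}(\partial_uf)=m$, and let $y(x)$ be a flat output. The matrix $\partial_uy_1$ is singular, since otherwise the derivatives of $y$ would yield only $m$ independent functions of $x$. Hence a nonzero vector field $\gamma(x)$ which annihilates $y$ lies in the image of $\partial_uf(x,u)$ for all $u$ in an open set.

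\subsubsection{Example 1.}
The system
\begin{align*}
\dot x^1=u^1,\quad\dot x^2=u^2,\quad\dot x^3=\sqrt{u^1u^2},\qquad u^1,u^2>0,
\end{align*}
is also treated in \cite{GKS19}. With $\omega=\sqrt{u^2/u^1}$, it has the flat output
\begin{align*}
X=x^3-x^1\omega,\qquad Y=x^2-x^1\omega^2 .
\end{align*}
This is a frame for $B^0$ with $e_0=0$, empty $w$ and $\rho=2\omega$. Since $\D\rho\notin\Span{\D X,\D Y}$, the flat output is not reducible. We have $X_1=-x^1\omega_1$ and $Y_1=\rho X_1$, so $N=1$, $S=0$ and $\lambda=-x^1\omega_1$. For $x^1\neq0$, the set $\Gamma$ consists of the trajectories with a constant ratio $u^2/u^1$.

An $x$-flat output would require $2\omega\gamma^3=\omega^2\gamma^1+\gamma^2$ for all $\omega$ in an interval, which forces $\gamma=0$. By Corollary \ref{cor:x}, this system has no uniform flat output of any order, on any open set.

\subsubsection{Example 2.}
Let the state be $(\mathbf a,\mathbf b)\in\R^2\times\R^2$, let $J$ be the rotation by a right angle, and consider
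\begin{align*}
\dot{\mathbf a}=\mathbf b+\kappa^2J\mathbf a,\quad\dot{\mathbf b}=u+\kappa^2J\mathbf b,\quad\kappa=|\mathbf b|^2+\mathbf a\cdot u .
\end{align*}
We have $D(|\mathbf a|^2/2)=\mathbf a\cdot\mathbf b$ and $D(\mathbf a\cdot\mathbf b)=\kappa$. So $\kappa$, then $\mathbf b$, and then $u$ are polynomials in the derivatives of $\mathbf a$. These formulas turn every curve $\mathbf a(t)$ into a trajectory. Thus $\mathbf a$ is a uniform flat output on $\R^4\times\R^2$.

Nevertheless, the system is not equivalent to \eqref{eq:tri} around any point with $\mathbf a=0$. Otherwise $\partial_{v^2}=\chi\cdot\partial_u$ with a nowhere vanishing $\chi(x,u)\in\R^2$, and $(\chi\cdot\partial_u)^2f=0$. With $\delta=(\chi\cdot\partial_u)\chi$, this equation reads
\begin{align*}
(0,\delta)+2\big(\kappa\,\mathbf a\cdot\delta+(\mathbf a\cdot\chi)^2\big)(J\mathbf a,J\mathbf b)=0 .
\end{align*}
For $\mathbf a\neq0$ it implies $\delta=0$ and $\mathbf a\cdot\chi=0$. Letting $\mathbf a$ tend to zero from all directions gives $\chi=0$ at $\mathbf a=0$, a contradiction.

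\subsubsection{Example 3.}
Consider the three-input system
\begin{align*}
\dot x^j=u^j,\ j=1,2,3,\qquad\dot x^4=x^2+(u^1)^2u^2+u^1u^3 .
\end{align*}
Its set of velocities is an affine part of the classical Perazzo cubic, a developable hypersurface which is not a cylinder. Put
\begin{align*}
y=\big(x^1,\ x^4-(u^1)^2x^2-u^1x^3,\ 2u^1x^2+x^3\big).
\end{align*}
Then $u^1=y^1_1$, $x^2=y^2_1+y^1_2y^3$, $x^3=y^3-2u^1x^2$ and $x^4=y^2+(u^1)^2x^2+u^1x^3$. These polynomial formulas turn every curve $y(t)$ into a trajectory, so $y$ is a flat output without singularities. An $x$-flat output would require
\begin{align*}
\gamma^4=(2u^1u^2+u^3)\gamma^1+(u^1)^2\gamma^2+u^1\gamma^3
\end{align*}
for all $u$ in an open set, which forces $\gamma=0$. So the system is nowhere $x$-flat.

\section{Proof of Lemma \ref{lem:key}}\label{app:b}

We keep the notation of Section \ref{se:sing} and work on a small connected neighborhood of $p$ in $\Gamma$. A bar denotes restriction to $\Gamma$, and $\mathcal K$ is the field of meromorphic functions on this neighborhood. Assume that $\D\bar y^1,\ldots,\D\bar y^1_a,\D\bar y^2$ are linearly dependent over $\mathcal K$. To derive a contradiction, we may replace $p$ by a nearby point of $\Gamma$ and shrink the neighborhood.

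\emph{Step 1: a basis of the 1-forms on $\Gamma$.}
Take the first function in the list $\bar y^1,\ldots,\bar y^1_a,\bar y^2$ whose differential depends on those of its predecessors. After moving $p$, it is an analytic function $c$ of them. If it is one of the $\bar y^1_\alpha$, put $(\eta,\theta)=(y^1,y^2)$. If it is $\bar y^2$, put $(\eta,\theta)=(y^2-c(y^1_{[a]}),y^1)$, so that $\bar\eta=0$.

In both cases $(\eta,\theta)$ is a flat output at $p$. Moreover, for some $b\ge0$ the forms $\D\bar\eta_{[b-1]}$ are independent and
\begin{align}\label{eq:ode}
\bar\eta_b=C(\bar\eta_{[b-1]})
\end{align}
with an analytic function $C$, which is a constant if $b=0$.

By \eqref{eq:ode}, every $\bar\eta_\alpha$ is a function of $\bar\eta_{[b-1]}$. Since $(\eta,\theta)$ is a flat output, the forms
\begin{align}\label{eq:basis}
\D\bar\eta_{[b-1]},\ \D\bar\theta,\ \D\bar\theta_1,\ \D\bar\theta_2,\ \ldots
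\end{align}
span the infinite-dimensional space of 1-forms on $\Gamma$. They are also independent. Otherwise some $\D\bar\theta_\alpha$ would lie in the span of its predecessors. This finite-dimensional span would then be invariant under $D$ and contain all the forms \eqref{eq:basis}.

\emph{Step 2: the functions $\bar\zeta$ depend only on $\bar\eta_{[b-1]}$.}
Let $\partial_\alpha$ be the partial derivative with respect to $\bar\theta_\alpha$ defined by the basis \eqref{eq:basis}. These derivations of $\mathcal K$ commute with each other, and $\partial_{\alpha+1}D=D\partial_{\alpha+1}+\partial_\alpha$. Suppose that $\partial_\mu\bar\zeta\neq0$ for some $\mu$, and take the largest such $\mu$. Then
\begin{align*}
\partial_{\mu+1}\bar\zeta=0,\qquad\partial_{\mu+1}D\bar\zeta=\partial_\mu\bar\zeta\neq0 .
\end{align*}
Since $D\zeta$ is a function of $(\zeta,X_\nu,Y_\nu)$, the two functions
\begin{align*}
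\partial_{\mu+1}\bar X_\nu=\partial_\mu\bar X_{\nu-1},\qquad\partial_{\mu+1}\bar Y_\nu=\partial_\mu\bar Y_{\nu-1}
\end{align*}
are not both zero. By \eqref{eq:env} and $\bar\lambda=0$, the second is $\bar\rho$ times the first. So the first is nonzero, and $\bar\rho$ is their quotient. Both are annihilated by $\partial_{\mu+1}$, hence $\partial_{\mu+1}\bar\rho=0$.

On the other hand, \eqref{eq:lambda} gives $\bar X_\nu=-\partial_\rho S(\bar\zeta,\bar\rho)$. It follows that $\partial_{\mu+1}\bar X_\nu=0$, a contradiction. Therefore
\begin{align}\label{eq:aut}
\D\bar\zeta\in\Span{\D\bar\eta_{[b-1]}}.
\end{align}
As $\zeta$ is a nonconstant function of $\xi$, this also shows $b\ge1$.

\emph{Step 3: the chain $\bar\eta_{[b-1]}$ extends off $\Gamma$.}
The functions $\bar\eta_{[b-1]}$ do not depend on any $\tilde u_\alpha$. Indeed, if $\tilde u_\alpha$ were the highest derivative occurring in them, then $\tilde u_{\alpha+1}$ would occur in $D\bar\eta_{[b-1]}$, contrary to \eqref{eq:ode}. So $\bar\eta_j=H^j(\xi)$ for $0\le j<b$. We regard the $H^j$ as functions on a full neighborhood of $p$ in $\mathcal M$ and claim that there
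\begin{align}\label{eq:chain}
DH^j=H^{j+1},\qquad0\le j\le b-2 .
\end{align}
Consider the 1-forms of $\mathcal M$ along $\Gamma$, that is, the $\mathcal K$-vector space with the basis $\D\xi,\D\lambda_\alpha,\D\tilde u_\alpha$. Since $D$ is tangent to $\Gamma$, it acts on this space. Put
\begin{align*}
\vartheta=\D\big(\eta_b-C(\eta_{[b-1]})\big).
\end{align*}
Since $(\eta,\theta)$ is a flat output at $p$, the forms $D^\alpha\vartheta$, $\D\eta_{[b-1]}$, $\D\theta_\alpha$ are a second basis.

The kernel of the pull-back to $\Gamma$ is spanned by the $\D\lambda_\alpha$. By \eqref{eq:ode} and Step 1, it is also spanned by the $D^\alpha\vartheta$. Thus $\vartheta=L\,\D\lambda$ and $\D\lambda=L'\vartheta$ with scalar differential operators $L,L'$ over $\mathcal K$. Then $L'L=1$. Since orders add under composition, both operators have order zero. So $\vartheta$ is a multiple of $\D\lambda$.

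The function $\eta_j-H^j$ vanishes on $\Gamma$. Hence, along $\Gamma$, the form $\D\eta_j-\D H^j$ is a combination of the $\D\lambda_\alpha$. Suppose that some $\D\lambda_\alpha$ occurs in one of these combinations with $j<b$, and choose $\alpha$ as large as possible. The forms $D\,\D\xi$ involve only $\D\xi$, $\D\lambda$ and $\D\tilde u$. So $\D\lambda_{\alpha+1}$ occurs in $\D\eta_{j+1}=D\,\D\eta_j$. By the choice of $\alpha$, this forces $j=b-1$. But then $\D\lambda_{\alpha+1}$ occurs in $\vartheta$, which is impossible.

Thus $\D\eta_j=\D H^j$ along $\Gamma$ for all $j<b$. Applying $D$ gives $\D(DH^j)=\D H^{j+1}$ along $\Gamma$ for $j\le b-2$. By \eqref{eq:aff},
\begin{align*}
DH^j=\partial_\xi H^j\,\big(f_0+f_1\lambda+f_2\tilde u\big).
\end{align*}
Comparing the terms in $\D\lambda$ and $\D\tilde u$ shows that $\partial_\xi H^jf_1$ and $\partial_\xi H^jf_2$ vanish on $\Gamma$. They are functions of $\xi$, and $\xi$ is among the coordinates of $\Gamma$, so they vanish identically. Consequently $DH^j$ is a function of $\xi$ which agrees with $H^{j+1}$ on $\Gamma$. This proves \eqref{eq:chain}.

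\emph{Step 4: the contradiction.}
The functions $X$ and $Y$ are components of $\zeta$. Relation \eqref{eq:aut} involves only functions of $\xi$, so $\D X$ and $\D Y$ lie in $\Span{\D H^0,\ldots,\D H^{b-1}}$ on a full neighborhood of $p$ in $\mathcal M$. By \eqref{eq:chain} we have $H^j=D^jH^0$. Hence, for every $\alpha\ge0$,
\begin{align*}
\Span{\D X_{[\alpha]},\D Y_{[\alpha]}}\subset\Span{\D H^0_{[b-1+\alpha]}} .
\end{align*}
The forms on the left are independent over the meromorphic functions on $\mathcal C$, because they belong to a frame at some point of $\mathcal C$. So the left side has dimension $2\alpha+2$, while the right side has dimension at most $b+\alpha$. For large $\alpha$ this is a contradiction.\hfill$\square$

\end{document}
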